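# Route-based splitting in the integer L-shaped method: tight bounds on the number of recourse variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent integer L-shaped methods for the vehicle routing problem with stochastic demands split the expected costs of recourse over $n$ variables, one per customer, even when only $m$ routes are used. We determine how many variables are needed, assuming that they are nonnegative and that the share each receives from a route depends on that route only. First, we consider cuts that concern one route at a time. For equal mean demands, at most $K$ customers per route and positive recourse costs on every route, an exact model needs precisely $\min\{n,(m-2)K+2\}$ variables. Hence, a truncation of the lowest-index rule of Hoogendoorn and Spliet is optimal. Secondly, we allow arbitrary linear cuts. We construct instances that are modeled exactly by $N_0$ partial route-split inequalities, while with $\alpha n$ variables the smallest exact model has $N_0^{\lceil 1/\alpha\rceil+o(1)}$ cuts, as the number and length of the routes grow. No number of variables brings this below $N_0^{1-o(1)}$. Finally, if single-route cuts need only recover a fixed fraction, less than one, of the recourse costs, then $O(m\log(2n/m))$ variables suffice. For sufficiently many routes, this order is optimal in the worst case. All results hold for both classical and preventive recourse.

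## 1 Introduction

In the vehicle routing problem with stochastic demands (VRPSD), routes are planned before the demands are known, and a vehicle that runs short restocks at the depot. The integer L-shaped method solves this problem by representing the expected costs of recourse with auxiliary variables, which are bounded from below by linear cuts. In this paper, we investigate how many of these variables are needed, and how their number affects the number of cuts.

Traditionally, a single variable is used, as by Laporte et al. (2002). Splitting it over the routes goes back to Séguin (1994) and Côté et al. (2020). Hoogendoorn and Spliet (2022) introduce one variable per customer and charge the recourse costs of a route to its customer of lowest index. This yields their route-split, partial route-split and multi-route-split inequalities. Their reason for using $n$ variables is that this is certainly enough, as no solution has more than $n$ routes. Yet their benchmark instances include cases with 100 customers and two or three routes, which suggests that far fewer variables could do.

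Later methods spread the costs of a route over several customers, see Table 1. Ota and Fukasawa (2025, 2026) capture all of these methods in one framework, in which the distribution of the costs of a route may be any function of that route. We adopt this framework, but let the number of variables be arbitrary.

*Table 1: Recourse variables in integer L-shaped methods for the VRPSD.*

| Paper | Variables | Costs of a route are charged to |
|---|---|---|
| Laporte et al. (2002) | $1$ | the single variable |
| Hoogendoorn and Spliet (2022) | $n$ | its customer of lowest index |
| Parada et al. (2024), Legault et al. (2025) | $n$ | several of its customers |
| Ota and Fukasawa (2025, 2026) | $n$ | its customers, by any route-dependent rule |

Our starting point is that the lowest-index rule is the coloring which Kneser (1955) proposed for disjoint sets, and which Lovász (1978) proved optimal. For equal mean demands and positive recourse costs, this leads to the exact number of variables required by cuts that concern one route at a time.

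One might hope to make up for missing variables with better cuts. Our main result determines the price of doing so. Merging the variables of Hoogendoorn and Spliet (2022) in groups of $t$ raises the number of cuts to at most its $t$-th power. We construct instances on which no split and no family of linear cuts does asymptotically better. On these instances, dropping one percent of the variables asymptotically squares the number of cuts, while adding variables gains nothing in the exponent.

This changes when a small error is accepted. For instances with $k$ customers per route, $O(\log k)$ variables per route then suffice instead of about $k$. We prove a matching lower bound for single-route cuts.

We know of no earlier lower bounds on the number of recourse variables. The closest result is by Legault et al. (2025), who give instances on which one edge-set cut replaces arbitrarily many earlier inequalities. It compares specific families of cuts, whereas our main result covers all of them. For stochastic linear programs, the aggregation of scenario cuts is studied by Birge and Louveaux (1988) and Biel and Johansson (2019).

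Our proofs borrow three techniques. Midpoint arguments for the size of integer programs are due to Jeroslow (1975) and Kaibel and Weltge (2015). Coloring a set by the most frequent color within it is used by Kupavskii (2018), who credits Alon. Our approximate split uses expanders in the manner of sparse recovery (Berinde et al., 2008).

Section 2 describes the setting. Single-route cuts are treated in Section 3, arbitrary cuts in Section 4, and approximations in Section 5. Section 6 concludes and discusses the limits of the results.

## 2 Problem description

In this section, we define the routing problem, the models under consideration, and the coloring result on which we rely.

### 2.1 Vehicle routing problem with stochastic demands

There is a depot $0$ and a set of customers $V'=\{1,\dots,n\}$. The demands are independent and nonnegative with means $\mu_v>0$. The vehicle capacity is $C$ and the symmetric travel costs are $c_e$. A solution is a set of routes that together visit each customer once. We identify it with the vector $x$ that counts how often each edge is traversed, and write $R(x)$ for its routes.

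In the VRPSD, a feasible solution has exactly $m$ routes, each with expected demand at most $C$. Dropping the latter requirement gives the FR-VRPSD, and dropping both gives the Basic-VRPSD.

Under classical recourse, a vehicle that cannot satisfy the demand of customer $v$ makes a return trip at costs $s_v=2c_{(0,v)}$. Under preventive recourse, it may also restock between consecutive customers $u$ and $v$ at costs $s_{(u,v)}=c_{(0,u)}+c_{(0,v)}-c_{(u,v)}$, and does so optimally. We assume that all these costs are positive. Let $Q_r$ be the expected costs of recourse of route $r$ in its best orientation, and let $Q(x)=\sum_{r\in R(x)}Q_r$. In both recourse models, $Q_r>0$ if and only if the total demand on $r$ exceeds $C$ with positive probability.

### 2.2 Splits and cuts

A *split into $d$ variables* assigns to every route $r$ a vector $\varphi(r)\in\mathbb R^d_{\ge0}$ whose entries sum to $Q_r$. We write $\varphi(x)=\sum_{r\in R(x)}\varphi(r)$. A *cut* is an inequality

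$$a^\top\theta\ge g(x),$$

with $g$ affine, which holds for all feasible $x$ and all $\theta\ge\varphi(x)$. Note that this implies $a\geq 0$. A finite family of cuts provides at a feasible solution $x$ the bound

$$\Lambda(x)=\min\Big\{\sum_{i=1}^d\theta_i:\ \theta\ge0\text{ satisfies all cuts of the family at }x\Big\}\le Q(x).$$

The family is *exact* if $\Lambda(x)=Q(x)$ for all feasible $x$.

A partial route $h$ prescribes the customers of a route and part of their order. Hoogendoorn and Spliet (2022, Theorems 3 and 7) provide an affine function $W_h$ that equals $1$ at feasible solutions containing a route that adheres to $h$, and is nonpositive at all other feasible solutions. We only need partial routes that prescribe a complete route $r$, in which case we write $W_r$, and those that prescribe just the set of customers.

Let $v(r)$ and $v(h)$ denote the lowest index of a customer on $r$ and $h$. The *lowest-index rule* is the split that charges all of $Q_r$ to variable $v(r)$. The route-split and partial route-split inequalities are

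$$\theta_{v(r)}\ge Q_rW_r(x)\qquad\text{and}\qquad\theta_{v(h)}\ge P_hW_h(x),\tag{1}$$

where $P_h\geq0$ is a lower bound on $Q_r$ for the routes adhering to $h$. Our definition of a cut also covers the global lower bound, the partial route inequalities and the multi-route-split inequalities of that paper. It further covers the path, set and edge-set cuts of Parada et al. (2024) and Legault et al. (2025).

### 2.3 Colorings of set systems

We use the following theorem of Kříž (1992). The case $\rho=2$ is due to Dol'nikov (1988).

**Lemma 1** (Kříž, 1992)**.** *Let $\mathcal F$ be a family of nonempty subsets of a finite set $X$, and let $\rho\ge2$. Suppose $\mathcal F$ is colored with $d$ colors such that no $\rho$ pairwise disjoint members have the same color. Then one can delete at most $(\rho-1)d$ elements from $X$ and divide the rest into $\rho$ possibly empty parts, none of which contains a member of $\mathcal F$.*

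If $\mathcal F$ consists of all subsets of size $j$, the conclusion gives

$$|X|\le(\rho-1)d+\rho(j-1).\tag{2}$$

This is the theorem of Alon et al. (1986), and for $\rho=2$ that of Lovász (1978).

## 3 Single-route cuts

In this section, we determine how many variables are needed for cuts that behave like (1). We call a cut a *single-route cut* if every feasible $x$ has a route $r\in R(x)$ with $a^\top\varphi(r)\ge g(x)$. The inequalities (1) and the path cuts are of this type.

**Lemma 2.** *For any family of single-route cuts and any feasible $x$,*

$$\Lambda(x)\le\sum_{i=1}^d\max_{r\in R(x)}\varphi_i(r).$$

*In particular, if the family is exact, different routes of a feasible solution have vectors $\varphi(r)$ with disjoint supports.*

*Proof.* Since $a\ge0$, the componentwise maximum of the vectors $\varphi(r)$, $r\in R(x)$, satisfies every single-route cut at $x$. Its entries sum to $Q(x)$ only if the supports are disjoint. □

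Conversely, suppose each route is charged to one variable, such that no two routes of a feasible solution share a variable. Then the corresponding route-split inequalities are exact. Let $d^*$ be the least number of variables for which some split admits an exact family of single-route cuts.

**Theorem 1.** *Consider a feasible instance of the VRPSD with $m\ge2$ in which all customers have the same mean $\mu$, and let $K=\lfloor C/\mu\rfloor$. If $Q_r>0$ for every route of every feasible solution, then*

$$d^*=\min\{n,\ (m-2)K+2\}.$$

*This number is attained by charging route $r$ to variable $\min\{v(r),(m-2)K+2\}$.*

*Proof.* If $n\le(m-2)K+2$, the proposed rule is the lowest-index rule. Otherwise, the first $(m-2)K+1$ customers occupy at least $m-1$ routes of any feasible solution. At most one route avoids them all, so no two routes share a variable. This proves the upper bound.

For the lower bound, consider a split into $d$ variables with an exact family of single-route cuts. For each set of at most $K$ customers, fix a route visiting this set, and color the set with a variable that receives a positive share of this route. If there is no such variable, choose any color. By Lemma 2, two disjoint sets have different colors whenever the remaining customers can be served by exactly $m-2$ routes. For $m=2$, this gives $d\ge2$.

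Now let $m\ge3$ and $w=n-(m-2)K$. Feasibility gives $w\le2K$. If $w\le2$, any two customers can form single-customer routes of one solution, so $d\ge n$.

If $w\ge3$, let $j=\lceil w/2\rceil$, so that $2\le j\le K$. Let $X$ be $V'$, extended with one dummy element if $w$ is odd. Give each $j$-subset of $X$ the color of the set of customers it contains. Two disjoint $j$-subsets contain $w$ or $w+1$ customers in total, and leave $(m-2)K$ or $(m-2)K-1$ customers. As $K\ge2$ and $m\ge3$, these can be served by exactly $m-2$ routes. Hence, disjoint $j$-subsets have different colors, and (2) with $\rho=2$ yields

$$n+2j-w=|X|\le d+2(j-1).$$

It follows that $d\ge n-w+2=(m-2)K+2$. □

The positivity assumption holds, for instance, for Poisson demands. Two routes then need two variables, but three routes already need a number that grows with their length. With $n=100$, $m=3$ and $K=37$, the minimum is 39.

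For unequal means, the truncated rule remains close to optimal if the customers are indexed such that $\mu_1\ge\dots\ge\mu_n$. Let $\tau(B)$ be the least $j$ for which $\mu_1+\dots+\mu_j>B$. We prove the following in Appendix A.

**Theorem 2.** *Consider an instance of the VRPSD with $m\ge3$ and $(m-1)C<\sum_v\mu_v\le mC-(m-1)\mu_1$. If $Q_r>0$ for every route of every feasible solution, then*

$$\tau\big((m-2)C-(m-3)\mu_1\big)\le d^*\le\tau\big((m-2)C\big)+1.$$

For $m=3$, the two bounds differ by one.

## 4 Arbitrary cuts

In this section, cuts may involve any number of routes. We give an upper bound on the number of cuts in Section 4.1, and introduce our instances in Section 4.2. We prove a lower bound in Section 4.3, and compare the two bounds in Section 4.4.

### 4.1 Merging variables

Let $\mathcal H$ be a set of partial routes such that every route $r$ of a feasible solution adheres to some $h\in\mathcal H$ with $P_h=Q_r$. The $|\mathcal H|$ corresponding inequalities (1) form an exact family.

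**Theorem 3.** *For every $d\ge1$, there is a split into $d$ variables with an exact family of at most $|\mathcal H|^{\lceil n/d\rceil}$ cuts.*

*Proof.* Divide $V'$ into blocks $B_1,\dots,B_d$ of at most $t=\lceil n/d\rceil$ customers. Charge route $r$ to the variable $i$ with $v(r)\in B_i$. For each $i$ and each nonempty $H\subseteq\mathcal H$ whose members have distinct lowest indices, all in $B_i$, impose

$$\theta_i\ge\sum_{h\in H}P_hW_h(x).$$

This is a cut, because the members of $H$ with $W_h(x)=1$ correspond to distinct routes of $x$ that are charged to variable $i$. Choosing $H$ to match all such routes gives $\theta_i\ge\varphi_i(x)$, so the family is exact. Each cut corresponds to a nonempty subset of $\mathcal H$ of size at most $t$, and there are at most $|\mathcal H|^t$ of these. □

### 4.2 Instances

For $m\ge2$ and $k\ge3$, the instance $I(m,k)$ has $n=mk$ customers and capacity $C=k^2+k-1$. There are $m$ *steady* customers, whose demand is $k$. The other $n-m$ customers are *erratic*: their demand is $k+1$ with probability $k/(k+1)$, and $0$ otherwise. The travel costs are arbitrary, subject to the assumption of Section 2.1.

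All means equal $k$, and $k^2\le C<k(k+1)$. Hence, the feasible solutions of the VRPSD are precisely those with $k$ customers on every route. The demand on such a route is at most $(k-1)(k+1)+k=C$ if it contains a steady customer. Otherwise, it exceeds $C$ with probability $\pi=(k/(k+1))^k>1/e$. Therefore, for routes with $k$ customers,

$$Q_r>0\quad\text{if and only if all customers on $r$ are erratic.}\tag{3}$$

We call the instance *clustered* if all customers are at distance $1$ from the depot and at distance $0$ from each other. Every return trip then costs $2$, so the positive value in (3) is $2\pi$ in both recourse models.

### 4.3 Lower bound

The standard optimality cuts for the VRPSD exclude one solution each, instead of bounding its recourse costs. To cover these as well, we allow a family to be inexact at some solutions, and count those solutions.

**Theorem 4.** *Consider $I(m,k)$ as an instance of the VRPSD, FR-VRPSD or Basic-VRPSD. Take any split into $d$ variables and any family of $N$ cuts. Let $M$ be the number of feasible solutions with $\Lambda(x)<Q(x)$.*

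1. *It holds that $N+M\ge\lfloor m/2\rfloor^{k-2}$.*
2. *If the integers $\rho\ge2$ and $\ell\ge1$ satisfy*

$$2\rho\ell\le m\qquad\text{and}\qquad(\rho-1)(d-1)+\rho\ell k\le n-m,\tag{4}$$

*then $N+M\ge(\ell^{k-2}/d)^\rho$.*

Let us first outline the proof. We find $\rho$ disjoint groups of customers, each containing many routes that use one and the same variable. Choosing one such route per group gives many solutions. An exchange of route segments then shows that each of these solutions needs a cut of its own.

Fix $\ell\geq1$ and call a set $A$ of $\ell(k-2)+2$ erratic customers a *core*. For each core, fix two customers $u_A,w_A\in A$, and divide its other customers into layers $U_2,\dots,U_{k-1}$ of size $\ell$. An *$A$-route* is a route $(0,u_A,v_2,\dots,v_{k-1},w_A,0)$ with $v_p\in U_p$ for all $p$. There are $\ell^{k-2}$ such routes. All have positive recourse costs by (3).

A *region* consists of a core $A$ and $2(\ell-1)$ steady customers. Half of the steady customers form a layer $U_1$ together with $u_A$, and the other half form a layer $U_k$ together with $w_A$. A *plan* for the region consists of a perfect matching between $U_p$ and $U_{p+1}$ for every $p<k$, and the edges joining the depot to $U_1\cup U_k$. It forms $\ell$ routes of $k$ customers, and we identify it with its edge vector.

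For every $A$-route $r$, fix a plan $z(r)$ that contains $r$. The other routes of $z(r)$ start at a steady customer, so they have no recourse costs.

**Lemma 3.** *For distinct $A$-routes $r$ and $r'$, there are plans $y$ and $y'$ without recourse costs such that $y+y'=z(r)+z(r')$.*

*Proof.* Let $U_p$ be a layer in which $r$ and $r'$ visit different customers $v_p$ and $v'_p$. Let $y$ use the first $p-1$ matchings of $z(r)$ and the remaining matchings of $z(r')$. Define $y'$ with the roles reversed. Then $y+y'=z(r)+z(r')$.

In $y$, the route that starts at $u_A$ reaches $v_p$, and continues along the route of $z(r')$ through $v_p$. This is not $r'$, so it ends at a customer of $U_k$ other than $w_A$, which is steady. All other routes of $y$ start at a steady customer. By (3), $y$ has no recourse costs. The same argument applies to $y'$. □

*Proof of Theorem 4.* We start with part 2. Color every $A$-route $r$ with an index $i$ such that $\varphi_i(r)>0$. Color every core $A$ with a most frequent color among its $A$-routes. The size $j$ of a core is at most $\ell k$, so (4) gives

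$$(\rho-1)d+\rho(j-1)\le(\rho-1)(d-1)+\rho\ell k-1<n-m.$$

By (2), applied to the $n-m$ erratic customers, there are pairwise disjoint cores $A_1,\dots,A_\rho$ of the same color $i$. For each $b\in\{1,\dots,\rho\}$, let $\mathcal R_b$ be the set of $A_b$-routes of color $i$. Then $|\mathcal R_b|\ge\ell^{k-2}/d$.

Since $2\rho\ell\le m$, the cores can be extended to disjoint regions. Serve the customers outside these regions by fixed routes of $k$ customers. For any choice of $r_1\in\mathcal R_1,\dots,r_\rho\in\mathcal R_\rho$, these fixed routes and the plans $z(r_1),\dots,z(r_\rho)$ form a solution, which is feasible in all three problems. We call it a *test solution*. There are at least $(\ell^{k-2}/d)^\rho$ test solutions.

We say that a cut *certifies* the test solution $x$ if

$$a^\top\varphi(x)=g(x)\qquad\text{and}\qquad a^\top\varphi(r_b)>0\ \text{ for all }b.$$

If $\Lambda(x)=Q(x)$, then some cut of the family certifies $x$. Indeed, $\varphi(x)$ is then optimal in the definition of $\Lambda(x)$, and $\varphi_i(x)>0$. Some cut with $a_i>0$ must be tight at this point, as otherwise $\theta_i$ could be decreased. For this cut, $a^\top\varphi(r_b)\ge a_i\varphi_i(r_b)>0$ for all $b$.

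Next, suppose that one cut certifies two different test solutions $x$ and $x'$. In some region, they use different routes $r_b$ and $r'_b$. Let $y$ and $y'$ be the plans provided by Lemma 3. Obtain $\tilde x$ from $x$ by replacing $z(r_b)$ with $y$, and $\tilde x'$ from $x'$ by replacing $z(r'_b)$ with $y'$. Both solutions are feasible. Because $\varphi$ is zero on routes without recourse costs,

$$\tilde x+\tilde x'=x+x',\qquad\varphi(\tilde x)=\varphi(x)-\varphi(r_b),\qquad\varphi(\tilde x')=\varphi(x')-\varphi(r'_b).$$

Using that $g$ is affine, we derive

$$g(\tilde x)+g(\tilde x')=g(x)+g(x')=a^\top\varphi(x)+a^\top\varphi(x')>a^\top\varphi(\tilde x)+a^\top\varphi(\tilde x').$$

So the cut is invalid at $\tilde x$ or at $\tilde x'$, a contradiction. Hence, every cut certifies at most one test solution, while at most $M$ test solutions are not certified. This proves part 2.

For part 1, take $\rho=1$ and $\ell=\lfloor m/2\rfloor$. A region exists, since $\ell k\le n-m$ and $2\ell\le m$. Let $\mathcal R_1$ consist of all $\ell^{k-2}$ routes of its core. The same argument applies, where for each test solution we use any $i$ with $\varphi_i(r_1)>0$. □

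### 4.4 Trade-off between variables and cuts

Let $N(d)$ be the smallest size of an exact family for the VRPSD instance $I(m,k)$, over all splits into $d$ variables. In the clustered instance, $Q_r$ depends only on the set of customers on $r$. Hence, $N_0=\binom nk$ partial route-split inequalities form an exact family.

**Theorem 5.** *Fix $\alpha>0$ and let both $m$ and $k$ tend to infinity. For the clustered instance,*

$$N(\lceil\alpha n\rceil)=N_0^{\lceil1/\alpha\rceil+o(1)}\qquad\text{and}\qquad\min_{d\geq1}N(d)=N_0^{1-o(1)}.$$

*The same holds for arbitrary travel costs if additionally $\log k=o(\log m)$.*

*Proof.* Since $m^k\le N_0\le(em)^k$, we have $\log N_0=(1+o(1))k\log m$. Let $d=\lceil\alpha n\rceil$ and $t=\lceil1/\alpha\rceil$, so that $\lceil n/d\rceil\le t$. The upper bounds follow from Theorem 3. In the clustered case, we use $|\mathcal H|=N_0$. In the other case, we let $\mathcal H$ consist of all routes with $k$ customers, so that $|\mathcal H|\le n^k=N_0^{1+o(1)}$.

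Part 1 of Theorem 4 gives the lower bound $N_0^{1-o(1)}$ for any number of variables. This settles the second statement, as well as the first for $t=1$.

For $t\ge2$, let $\beta=1-(t-1)\alpha$, which lies in $(0,1)$. Choose $\rho=t$ and $\ell=\lfloor\beta m/(2t)\rfloor$. Then $2\rho\ell\le m$, and for $k\ge2/\beta$,

$$(\rho-1)(d-1)+\rho\ell k\le(1-\beta)n+\tfrac12\beta n\le n-m.$$

By part 2 of Theorem 4,

$$\log N(d)\ge t\big((k-2)\log\ell-\log d\big)=(t-o(1))\,k\log m.\qquad\square$$

For short routes, the number of variables decides whether a model of polynomial size exists.

**Corollary 1.** *Fix $k\ge4$ and allow arbitrary travel costs. Then $N(d)$ is bounded by a polynomial in $n$ if and only if $d=\Omega(n)$. Moreover, $N(1)\ge2^{(k-2)\lfloor m/4\rfloor}$ for $m\ge8$.*

*Proof.* Theorem 3 gives $N(d)\le n^{k\lceil n/d\rceil}$. Conversely, fix any $\rho\ge2$ and suppose $d\le n/(2\rho)$. Then $\ell=\lfloor m/(4\rho)\rfloor$ satisfies (4), because $m\le n/4$. So $N(d)\ge(\ell^2/n)^\rho=\Omega(n^\rho)$. If $d/n$ is not bounded away from zero, this applies for every $\rho$ to infinitely many $n$. For the last statement, use $\ell=2$ and $\rho=\lfloor m/4\rfloor$. □

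## 5 Approximate splits

In this section, we relax exactness. A family has *accuracy* $\gamma$ if $\Lambda(x)\ge\gamma Q(x)$ for all feasible $x$. We show that spreading each route over several variables saves most of the variables, and then bound how far this saving can go.

### 5.1 Spreading routes over variables

For $\varepsilon\in(0,1)$, define

$$\Delta=\left\lceil\frac{2+\ln(n/m)}{\varepsilon}\right\rceil\qquad\text{and}\qquad d_\varepsilon=\Delta\left\lceil\frac{e^2m}{\varepsilon}\right\rceil.$$

The next lemma is a standard existence result for expanders. Appendix B contains a proof with these constants.

**Lemma 4.** *There are sets $T_1,\dots,T_n\subseteq\{1,\dots,d_\varepsilon\}$ of size $\Delta$ such that $|\bigcup_{v\in S}T_v|\ge(1-\varepsilon)\Delta|S|$ for all $S\subseteq V'$ with $|S|\le m$.*

**Theorem 6.** *Every instance of the VRPSD or FR-VRPSD has a split into $d_\varepsilon=O(\varepsilon^{-2}m\log(2n/m))$ variables that admits a family of single-route cuts with accuracy $1-\varepsilon$. The family has $\Delta$ cuts per route.*

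*Proof.* Spread $Q_r$ evenly over the variables in $T_{v(r)}$, and impose

$$\theta_i\ge\frac{Q_r}{\Delta}W_r(x)\qquad\text{for all routes $r$ and all }i\in T_{v(r)}.$$

These are single-route cuts. Given a feasible $x$ and $\lambda\ge0$, let $S_\lambda=\{v(r):r\in R(x),\ Q_r>\lambda\}$, which has at most $m$ elements. The smallest feasible value of $\Delta\theta_i$ exceeds $\lambda$ if and only if $i\in\bigcup_{v\in S_\lambda}T_v$. Therefore,

$$\Lambda(x)=\frac1\Delta\int_0^\infty\Big|\bigcup_{v\in S_\lambda}T_v\Big|\,d\lambda\ge(1-\varepsilon)\int_0^\infty|S_\lambda|\,d\lambda=(1-\varepsilon)Q(x).\qquad\square$$

### 5.2 Lower bound

Let $J(m,k)$ be the clustered instance of Section 4.2 with all $n=mk$ customers made erratic. Every route of a feasible solution of the VRPSD has $k$ customers and recourse costs $q=2\pi$. All feasible solutions have the same travel costs, so an underestimate at any one of them lowers the optimal value of the model.

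**Theorem 7.** *Let $\gamma\in(0,1]$ and $m\ge4/\gamma$. Suppose that a split into $d$ variables admits a family of single-route cuts with accuracy $\gamma$ for the VRPSD instance $J(m,k)$. Then*

$$d\ge\max\Big\{\gamma m,\ \frac{\gamma m}{24}\log_2\frac{\gamma k}{64}\Big\}.$$

*If the split charges each route to a single variable, then $d\ge\frac14\gamma^2n-\frac32k$.*

*Proof.* Lemma 2 gives $\gamma mq\le dq$, so $d\geq\gamma m$. For the other bounds, fix one route for each set of $k$ customers. Note that any collection of disjoint such routes extends to a feasible solution.

Let $b=\lfloor\gamma m/4\rfloor$, so that $b\ge\gamma m/8$, and let $\rho=m-b\ge2$. Divide the variables into $p=\lceil d/b\rceil$ groups $G_1,\dots,G_p$ of size at most $b$. Color each route $r$ with the vector $\kappa$ given by

$$\kappa_j=\Big\lceil\frac pq\sum_{i\in G_j}\varphi_i(r)\Big\rceil,\qquad j=1,\dots,p.$$

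Its entries are nonnegative integers with sum at most $2p$. Hence, there are at most $\binom{3p}{p}\le8^p$ colors.

Suppose $\rho$ disjoint routes have the same color $\kappa$, and complete them with $b$ routes to a solution $x$. Each of the $\rho$ routes satisfies $\varphi_i(r)\le q\kappa_j/p$ for $i\in G_j$. Lemma 2 yields

$$\Lambda(x)\le b\sum_{j=1}^p\frac{q\kappa_j}{p}+bq\le3bq<\gamma Q(x),$$

a contradiction. Thus (2) applies, and gives $mk\le(\rho-1)8^p+\rho(k-1)$. It follows that $8^p>bk/m\ge\gamma k/8$, so $p-1>\log_8(\gamma k/64)$. The logarithmic bound now follows from $d>b(p-1)$ and $d\geq1$.

Finally, suppose each route is charged to a single variable. Use this variable as its color, and let $\rho=\lceil2/\gamma\rceil$. As long as possible, select $\rho$ disjoint routes of one color among the customers not yet served. By (2), at most $(\rho-1)d+\rho k$ customers remain, and we serve them by arbitrary routes of $k$ customers.

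The resulting solution uses at most $m/\rho+(\rho-1)d/k+\rho$ variables, and each contributes at most $q$ to the bound of Lemma 2. Therefore,

$$\gamma m\le\frac{\gamma m}{2}+\frac{2d}{\gamma k}+\rho.$$

Rearranging and using $\gamma\rho\le3$ completes the proof. □

For fixed $\gamma<1$ and sufficiently large $m$, Theorems 6 and 7 show that single-route cuts need $\Theta(m\log(2n/m))$ variables in the worst case. If each route is charged to a single variable, they need $\Theta(n)$.

## 6 Conclusion

In this paper, we show that one variable per customer, introduced by Hoogendoorn and Spliet (2022) as a safe choice, is asymptotically the best choice in the worst case among splits that depend on the route only. On our instances, more variables do not reduce the exponent of the number of cuts, and any fixed fraction fewer at least doubles it. A large saving in variables is possible if a small error is accepted, provided that routes are spread over several variables.

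Two limits of these results should be noted. First, Section 4 bounds the size of a model that represents the recourse costs of all solutions. A run of a branch-and-cut algorithm may need to separate far fewer cuts.

Secondly, it matters that a split depends on the route only. Consider the VRPSD when all routes have at least two customers. For each route $r$ and each set $T$ of $2m$ customers that contains both end customers of $r$, let $j$ be the rank in $T$ of the end customer with the lower index. Impose

$$\theta_j\ge Q_r\Big(W_r(x)+\sum_{v\in T}x_{(0,v)}-2m\Big).$$

The factor in parentheses is $1$ if $x$ uses $r$ and $T$ is the set of end customers of $x$, and it is nonpositive otherwise. The routes of a solution have different ranks, so $2m$ variables represent $Q(x)$ exactly. The price is up to $\binom n{2m}$ inequalities per route. Whether such solution-dependent rules can be made computationally useful is left for future research.

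## References

N. Alon, P. Frankl, and L. Lovász. The chromatic number of Kneser hypergraphs. *Transactions of the American Mathematical Society*, 298(1):359–370, 1986.

R. Berinde, A. C. Gilbert, P. Indyk, H. Karloff, and M. J. Strauss. Combining geometry and combinatorics: A unified approach to sparse signal recovery. In *46th Annual Allerton Conference*, 2008.

M. Biel and M. Johansson. Dynamic cut aggregation in L-shaped algorithms. arXiv:1910.13752, 2019.

J. R. Birge and F. V. Louveaux. A multicut algorithm for two-stage stochastic linear programs. *European Journal of Operational Research*, 34(3):384–392, 1988.

J.-F. Côté, M. Gendreau, and J.-Y. Potvin. The vehicle routing problem with stochastic two-dimensional items. *Transportation Science*, 54(2):453–469, 2020.

V. L. Dol'nikov. A certain combinatorial inequality. *Siberian Mathematical Journal*, 29:375–379, 1988.

Y. N. Hoogendoorn and R. Spliet. An improved integer L-shaped method for the vehicle routing problem with stochastic demands. Report EI-2022-04, Erasmus University Rotterdam, 2022. Published in *INFORMS Journal on Computing*, 2023.

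R. G. Jeroslow. On defining sets of vertices of the hypercube by linear inequalities. *Discrete Mathematics*, 11:119–124, 1975.

V. Kaibel and S. Weltge. Lower bounds on the sizes of integer programs without additional variables. *Mathematical Programming*, 154:407–425, 2015.

M. Kneser. Aufgabe 360. *Jahresbericht der Deutschen Mathematiker-Vereinigung*, 58:27, 1955.

I. Kříž. Equivariant cohomology and lower bounds for chromatic numbers. *Transactions of the American Mathematical Society*, 333:567–577, 1992. Correction in 352:1951–1952, 2000.

A. Kupavskii. Random Kneser graphs and hypergraphs. *Electronic Journal of Combinatorics*, 25(4), 2018. arXiv:1612.03868.

G. Laporte, F. V. Louveaux, and L. Van hamme. An integer L-shaped algorithm for the capacitated vehicle routing problem with stochastic demands. *Operations Research*, 50(3):415–423, 2002.

R. Legault, P. Jodiawan, J.-F. Côté, and L. C. Coelho. Superadditivity-based valid inequalities and asymptotic bounds for the vehicle routing problem with stochastic demands. arXiv:2508.05877, 2025.

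L. Lovász. Kneser's conjecture, chromatic number, and homotopy. *Journal of Combinatorial Theory, Series A*, 25(3):319–324, 1978.

M. J. Ota and R. Fukasawa. On vehicle routing problems with stochastic demands: Generic disaggregated integer L-shaped formulations. arXiv:2510.04043, 2025.

M. J. Ota and R. Fukasawa. On vehicle routing problems with stochastic demands: Scenario-optimal recourse policies. arXiv:2604.02496, 2026.

L. Parada, R. Legault, J.-F. Côté, and M. Gendreau. A disaggregated integer L-shaped method for stochastic vehicle routing problems with monotonic recourse. *European Journal of Operational Research*, 318(2):520–533, 2024.

R. Séguin. *Problèmes stochastiques de tournées de véhicules*. PhD thesis, Université de Montréal, 1994.

## A Unequal mean demands

*Proof of Theorem 2.* Write $\mu(S)=\sum_{v\in S}\mu_v$. The first $\tau((m-2)C)$ customers occupy at least $m-1$ routes of any feasible solution. Charging $r$ to variable $\min\{v(r),\tau((m-2)C)+1\}$ therefore proves the upper bound.

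For the lower bound, let $B=(m-2)C-(m-3)\mu_1$ and $\lambda=(\mu(V')-B)/2$. The assumptions on $\mu(V')$ give $\lambda>0$ and $\lambda+\mu_1\le C$. Let $\mathcal F$ consist of the inclusion-minimal sets $S\subseteq V'$ with $\mu(S)\ge\lambda$. Each satisfies $\mu(S)<\lambda+\mu_1\le C$, so it fits on one route.

We claim that any two disjoint members of $\mathcal F$ are the customer sets of two routes of a feasible solution. The remaining customers have total mean at most $B$. Assign them to vehicles one by one, closing a vehicle when the next customer does not fit. Each closed vehicle carries more than $C-\mu_1$. Once $m-3$ vehicles are closed, at most $B-(m-3)(C-\mu_1)=C$ is left, so at most $m-2$ vehicles are used. Fewer cannot suffice, because $\mu(V')>(m-1)C$. This proves the claim.

Color $\mathcal F$ with $d^*$ colors as in the proof of Theorem 1. By Lemma 2, disjoint members have different colors. By Lemma 1 with $\rho=2$, there is a set $Y$ of at most $d^*$ customers such that $V'\setminus Y$ divides into two parts containing no member of $\mathcal F$. Each part has total mean less than $\lambda$. Hence, $\mu(Y)>\mu(V')-2\lambda=B$, and $d^*\ge|Y|\ge\tau(B)$. □

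## B Expanding sets

*Proof of Lemma 4.* Divide the $d_\varepsilon$ variables into $\Delta$ groups of size $\sigma=\lceil e^2m/\varepsilon\rceil$. Let each $T_v$ contain one uniformly random variable from every group, with all choices independent.

Fix $S\subseteq V'$ of size $j$, with $1\le j\le m$, and reveal its $\Delta j$ choices one at a time. Given the earlier choices, each choice repeats an earlier one with probability at most $j/\sigma$. If the required inequality fails for $S$, there are at least $u=\lceil\varepsilon\Delta j\rceil$ repeats. This has probability at most

$$\binom{\Delta j}{u}\Big(\frac j\sigma\Big)^u\le\Big(\frac{ej}{\varepsilon\sigma}\Big)^u\le\Big(\frac{j}{em}\Big)^u\le\Big(\frac jm\Big)^j\Big(\frac{m}{e^2n}\Big)^j=\Big(\frac{j}{e^2n}\Big)^j,$$

where we use $u\ge j(2+\ln(n/m))\geq j$. There are at most $(en/j)^j$ sets of size $j$. The probability that the inequality fails for some $S$ is therefore at most $\sum_{j\ge1}e^{-j}<1$. □
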